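# Learning the Exact Knapsack Optimum in Budget-Limited Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal policy of a budget-limited multi-armed bandit solves an integer knapsack problem. Existing regret analyses relax this problem, so their bounds include its integrality gap, which grows with the size of the rewards even when their uncertainty does not. We ask whether a learner can compete with the integer optimum itself. Suppose that each arm's rewards lie in a known interval of length one, and that the budget allows at most $T$ pulls. Some budgets then force regret linear in $T$, but we prove that they are rare, whatever the costs and the intervals. On each instance, a variant of KUBE has regret $\tilde O(\sqrt{T/\delta})$ at all but a fraction $\delta$ of budgets. At all but a fraction $\delta$ of budgets, it has regret $\tilde O((T^2/\delta)^{1/3})$ on every instance simultaneously. For any fixed number of arms, both bounds are optimal in $T$ and $\delta$ up to logarithmic factors.

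## 1 Introduction

In the standard multi-armed bandit (MAB), an agent makes $T$ pulls among $K$ arms with unknown reward distributions. If arm $i$ pays rewards in a known interval $[a_i,a_i+1]$, regret $O(\sqrt{KT})$ is achievable however large the $a_i$ are: discard the dominated arms and apply the policy of Audibert and Bubeck (2009). The price of learning thus depends only on how much is unknown.

In the *budget-limited MAB* of Tran-Thanh et al. (2010), arms have different costs, paid from one budget, and the best policy solves an unbounded knapsack problem. Tran-Thanh, Chapman, Rogers and Jennings (2012) built their KUBE algorithm on this fact. It packs the residual budget using optimistic values, and then samples an arm in proportion to its multiplicity in the packing. Their analysis, however, passes to the fractional relaxation, and gives a better bound to the variant that ignores integrality.

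Later work covers random costs and several resources, with optimal worst-case rates (Badanidiyuru et al., 2013; Agrawal and Devanur, 2014) and logarithmic bounds (Flajolet and Jaillet, 2015; Cayci et al., 2020). It also bounds the optimum by a relaxation. No such argument can give regret below the integrality gap, which can be comparable to the mean reward of the densest arm. This term dominates when pulls are large purchases of roughly known value. For adversarial rewards, Rangi et al. (2019) showed that large costs do force large regret. Combinatorial bandits (Chen et al., 2013) compete with integer optima, but receive a fresh knapsack in every round.

This leaves a question that, to our knowledge, has not been studied: *can an agent learn the values while filling a single knapsack, and pay only for what it did not know?*

At some budgets it cannot. Let one arm cost $1$ and have unknown mean $0$ or $1$. Let another cost $T$ and pay $T/2$. With budget $T$, the first pull decides between the two arms, so every policy has regret at least $T/4$ on one instance. General learning theory excludes such traps by a recoverability assumption (Leike et al., 2016). We show that in the knapsack no assumption is needed at most budgets. Our contributions are:

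- We introduce *guarded KUBE*, and bound its regret at all but a fraction $\delta$ of budgets in terms of $K$, $T$ and $\delta$ alone.
- We show that the optimal rate depends on whether the instance may be chosen after the budget. One algorithm attains both rates.

For fixed $K$, up to logarithmic factors, and in the worst case over costs and intervals, the results are as follows.

| Order of choice | Regret | Fraction of budgets with regret above $R$ |
|---|---|---|
| Instance, then random budget | $T^{1/2}$ | $\min\{1,T/R^2\}$ |
| Random budget, then instance | $T^{2/3}$ | $\min\{1,T^2/R^3\}$ |
| Worst budget and instance | $T$ | – |

Integer programs with known objectives have long been studied as the right-hand side varies (Gomory, 1965; Oertel et al., 2020). Those results fix the costs and let the budget grow, whereas ours are uniform in the costs. Our proofs borrow randomly shifted grids (cf. Hochbaum and Maass, 1985), the covering argument behind the one-sided maximal inequality, and the dyadic boxes that Hayes and Larman (1983) used to count vertices of the knapsack polytope. The guard resembles the safety test of conservative bandits (Wu et al., 2016).

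Section 2 sets out the model and Section 3 the algorithm. Section 4 proves the bounds, Section 5 compares the algorithm with KUBE, and Section 6 concludes.

## 2 Model Description

There are $K\ge2$ arms. Arm $i$ has a known cost $c_i>0$. Its rewards are i.i.d., with unknown mean $\mu_i$, and lie in a known interval $[a_i,a_i+1]$ with $a_i\ge0$. An *instance* $\nu$ is a choice of these distributions, so $\mu\in Q=\prod_i[a_i,a_i+1]$.

A *packing* of a budget $b$ is a vector $y$ of non-negative integers with $c\cdot y\le b$. Let $V_\mu(b)$ be the maximum of $\mu\cdot y$ over these packings. The agent knows its budget $B$, and its final vector of pull counts $N$ must be a packing of $B$. Its regret is
$$\mathrm{Reg}(B,\nu)=V_\mu(B)-\mathbf E[\mu\cdot N].$$

We consider budgets in a range $[0,\bar B]$, where $\bar B\ge c_{\min}=\min_i c_i$. The *fraction* of a set of budgets is its Lebesgue measure divided by $\bar B$. Put
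$$T=\lfloor \bar B/c_{\min}\rfloor,\qquad \Lambda=4\ln(2KT).$$
Every packing has at most $T$ pulls. Note that $\Lambda\ge5$ and $\Lambda\ge2+\log_2T\ge2+\ln T$.

## 3 The Algorithm

### 3.1 Commitment in the Unbounded Knapsack Problem

The *deficit* of a packing $y$ of $b$ is $D^\mu_b(y)=V_\mu(b)-\mu\cdot y$. The *loss* from committing to the pulls $n$ is
$$L_b^\mu(n)=\min\{D^\mu_b(y): y\ge n\text{ is a packing of }b\}=V_\mu(b)-\mu\cdot n-V_\mu(b-c\cdot n),$$
or $+\infty$ if there is no such packing. Inequalities and floors of vectors are coordinatewise, and we drop $\mu$ when it is clear. The loss is non-negative and non-decreasing in $n$. When $L_b(n)$ is finite,
$$L_b(n+n')=L_b(n)+L_{b-c\cdot n}(n').\tag{1}$$

For $H>0$, define the *reach* of arm $i$ as
$$s_i^{\mu,H}(b)=\max_{m=0,1,2,\dots}\ \frac{m}{H+L^\mu_b(me_i)}\ \le\ \frac TH,$$
where $e_i$ is the $i$th unit vector. The reach limits how often a good packing can use the arm, since every packing $y$ of $b$ satisfies
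$$y_i\le s_i^{\mu,H}(b)\,\bigl(H+D^\mu_b(y)\bigr).\tag{2}$$

### 3.2 Guarded KUBE

Let $n$ be the current pull counts and $b=B-c\cdot n$ the residual budget. Let $\hat\mu_i$ be the empirical mean of arm $i$, with $\hat\mu_i=a_i$ before its first pull. Its confidence width is $w_i=\min\{1,\sqrt{\Lambda/(n_i+1)}\}$. Ties are broken by a fixed rule.

**Algorithm 1 (guarded KUBE).** Start with credits $A=0\in\mathbb R^K$. While $b\ge c_{\min}$, perform the following step.

1. *Plan.* Put $U=\hat\mu+2w$. Find a packing $x$ of $b$ that maximises $U\cdot x$, and put $W=w\cdot x$.
2. *Checkpoint.* If this is the first step, or if $W\le W^\circ/2$, store
$$n^\circ=n,\qquad W^\circ=W,\qquad \theta=\hat\mu-w,\qquad F=U\cdot x-12W.$$
3. *Select.* Put $\eta=\min_{j:x_j>0}(n_j+1-A_j)/x_j$, and let $i$ attain the minimum. Add $\eta x$ to $A$.
4. *Guard.* If $\theta\cdot(n+e_i-n^\circ)+V_\theta(b-c_i)\ge F$, pull arm $i$. Otherwise, pull an entire packing of $b$ that is optimal for $\theta$, and stop.

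Line 3 is a deterministic form of KUBE's proportional sampling. Arms earn credit in proportion to the plan, and the first to complete a new unit is selected. Throughout the loop $n_j\le A_j\le n_j+1$, and after line 3 we have $n+e_i\le A$. Line 4 prevents exploration from destroying every completion that is known to be good. The algorithm does not depend on $\delta$.

## 4 Performance Analysis

We first fix the instance and let the budget vary.

**Theorem 1 (Main result 1).** *For every instance $\nu$ and every $\delta\in(0,1)$, guarded KUBE satisfies*
$$\mathrm{Reg}(B,\nu)\le600\sqrt{K^3\Lambda^3T/\delta}$$
*outside a set of budgets of fraction at most $\delta$. Its average regret over $[0,\bar B]$ is at most $1200\sqrt{K^3\Lambda^3T}$.*

We use the inequality of Hoeffding (1963): the mean of $n$ i.i.d. variables in an interval of length one deviates from its expectation by more than $z$ with probability at most $2e^{-2nz^2}$. Let $\mathcal E$ be the event that $|\hat\mu_i-\mu_i|\le w_i$ for all arms and all sample sizes up to $T$. Then $P(\mathcal E^c)\le2KTe^{-\Lambda}=(2KT)^{-3}$. On $\mathcal E$,
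$$\mu+w\le U\le\mu+3w,\qquad \mu-2w\le\hat\mu-w\le\mu.\tag{3}$$

Even off $\mathcal E$, the vectors $U$ and $\theta$ are within $3$ of $\mu$ in every coordinate. Each step therefore loses at most $6T$, and so does the final packing. By (1), $D_B(N)\le12T^2$. Hence $\mathcal E^c$ contributes at most $1$ to the regret.

The proof rests on four lemmas. The first three reduce the regret bound to a deterministic property of the budget. The fourth shows that most budgets have this property. A subscript $t$ denotes the step.

**Lemma 2.** *For every arm $i$ and every $\epsilon>0$,*
$$\sum_t\eta_tx_{t,i}\,w_{t,i}\,\mathbf 1\{w_{t,i}>\epsilon\}\le2\Lambda/\epsilon.$$

**Lemma 3.** *On $\mathcal E$:*

*(a) every checkpoint satisfies $D_B(N)\le L_B(n^\circ)+24W^\circ$;*

*(b) the test in line 4 passes whenever $L_B(n+e_i)\le W^\circ$.*

Applied to the first checkpoint, (a) gives $\mathrm{Reg}(B,\nu)\le24T+1$ at every budget.

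**Lemma 4.** *Let $R\ge1$ and $\lambda_R=40K\Lambda T/R$. If*
$$L^\mu_B\bigl(\lfloor\lambda_R\,s^{\mu,R}(B)\rfloor\bigr)\le R,\tag{4}$$
*then $\mathrm{Reg}(B,\nu)\le50R$.*

**Lemma 5.** *Fix $\mu\in Q$ and $H,\lambda,\Gamma>0$, and write $s=s^{\mu,H}$. Suppose that pulling arm $j$ at residual budget $b$ incurs a toll $f_j(b)\ge0$, where the $f_j$ are measurable and*
$$\sum_{k=0}^{m-1}f_j(b-kc_j)\le\Gamma\Bigl(1+\frac{L_b(me_j)}H\Bigr)\quad\text{whenever }mc_j\le b\le\bar B.\tag{5}$$
*Then, for all $B$ outside a set of fraction at most $3K\Lambda(\Gamma+K\Lambda)\lambda/H$, some affordable sequence of pulls has counts at least $\lfloor\lambda s(B)\rfloor$ and total toll at most $1$.*

*Proof of Lemma 2.* The steps at which $n_i$ has a given value add at most $1$ to $A_i$. Also, $w_i>\epsilon$ requires $n_i+1<\Lambda/\epsilon^2$. So the sum is at most $\sum_{1\le m\le\Lambda/\epsilon^2}\sqrt{\Lambda/m}\le2\Lambda/\epsilon$. ∎

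*Proof of Lemma 3.* Mark quantities at the checkpoint with $\circ$, and put $P=U^\circ\cdot x^\circ$. By (3),
$$V(b^\circ)\le P\le V(b^\circ)+3W^\circ.$$

(a) The inequality $\theta\cdot(n-n^\circ)+V_\theta(b)\ge F$ holds when the checkpoint is stored, because $\theta\cdot x^\circ=P-3W^\circ$. Line 4 preserves it until the checkpoint is replaced or the loop ends. Let $y$ be the $\theta$-optimal packing of $b$ at that moment. Since $\theta\le\mu$,
$$\mu\cdot(n-n^\circ+y)\ge F\ge V(b^\circ)-12W^\circ.$$
That is, $D_B(n+y)\le L_B(n^\circ)+12W^\circ$. If the loop ends, then $N=n+y$. If a new checkpoint is stored, its loss is $L_B(n)\le D_B(n+y)$. The stored widths at least halve each time, so summing over the remaining checkpoints proves (a).

(b) By (1), $L_{b^\circ}(n+e_i-n^\circ)\le W^\circ$. So some packing $y\ge n+e_i-n^\circ$ of $b^\circ$ has $\mu\cdot y\ge P-4W^\circ$. Since $(\mu+w^\circ)\cdot y\le U^\circ\cdot y\le P$, we get $w^\circ\cdot y\le4W^\circ$. Therefore
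$$\theta\cdot y\ge\mu\cdot y-2w^\circ\cdot y\ge P-12W^\circ=F.$$
The left side of the test is at least $\theta\cdot y$. ∎

*Proof of Lemma 4.* Work on $\mathcal E$ and write $s=s^{\mu,R}(B)$. Call a step *early* if $W^\circ>2R$ after line 2. The early steps form an initial segment of the run, and each has $W_t>R$. We show by induction that each early step passes the test and leaves $L_B(n)\le R$.

Let $t$ be early, with $L_B(n_t)\le R$. For $\tau\le t$, (3) gives $V(b_\tau)\le U_\tau\cdot x_\tau\le\mu\cdot x_\tau+3W_\tau$. Hence $D_B(n_\tau+x_\tau)\le R+3W_\tau$, and (2) gives
$$x_\tau\le(2R+3W_\tau)\,s\le5W_\tau\,s.$$
The arms with $w_{\tau,j}\le\epsilon:=R/(2T)$ contribute at most $R/2\le W_\tau/2$ to $W_\tau$. So Lemma 2 gives
$$\sum_{\tau\le t}\eta_\tau W_\tau\le2K\cdot\frac{2\Lambda}\epsilon=\frac{8K\Lambda T}R.$$
After line 3 of step $t$, it follows that $n_t+e_i\le A=\sum_{\tau\le t}\eta_\tau x_\tau\le\lambda_Rs$. By (4), $L_B(n_t+e_i)\le R\le W^\circ$. Lemma 3(b) completes the induction.

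If all steps are early, the run ends with no affordable arm, and $D_B(N)=L_B(N)\le R$. Otherwise, the first step that is not early stores a checkpoint with $L_B(n^\circ)\le R$ and $W^\circ\le2R$. Lemma 3(a) then gives $D_B(N)\le49R$. Adding the contribution of $\mathcal E^c$ proves the lemma. ∎

*Proof of Lemma 5.* We may assume $\lambda\le H$, since otherwise the claim is vacuous. We show that the reach changes slowly on average, and then use this to send a walk from every budget with little overlap between the walks.

*Step 1: variation along one arm.* Put
$$\phi_i(b)=\ln\max\{\lambda s_i(b),1/e\}\in[-1,\ln T].$$
By monotonicity and (1), $L_b(me_i)\le L_b(e_j)+L_{b-c_j}(me_i)$. Thus $s_i(b-c_j)\le(1+L_b(e_j)/H)\,s_i(b)$, and so
$$\phi_i(b-c_j)\le\phi_i(b)+L_b(e_j)/H.$$
Along $b,b-c_j,\dots,b-mc_j$, the increases of $\phi_i$ therefore total at most $L_b(me_j)/H$. The decreases exceed the increases by at most $1+\ln T$. Define
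$$d_j(b)=f_j(b)+\sum_i|\phi_i(b)-\phi_i(b-c_j)|,\qquad\Gamma'=\Gamma+K\Lambda.$$
Using (5), we obtain
$$\sum_{k=0}^{m-1}d_j(b-kc_j)\le\frac{\Gamma'}H\bigl(H+L_b(me_j)\bigr).\tag{6}$$

*Step 2: averaging over budgets.* Fix $z>0$, and consider the points of $[c_j,\bar B]$ in one residue class modulo $c_j$. Take the largest point $b$ with $s_j(b)>z$, and let $m$ attain the maximum defining $s_j(b)$. Then $H+L_b(me_j)<m/z$. By (6), $d_j$ has average at most $\Gamma'/(Hz)$ on the block $b,b-c_j,\dots,b-(m-1)c_j$.

Repeat with the points below this block. The resulting blocks are disjoint and cover all points of the class with $s_j>z$. Integrating over residue classes gives
$$\int_{\{s_j>z\}}d_j\le\frac{\Gamma'\bar B}{Hz}.$$
Put $z_0=1/(e\lambda)$. Since $s_j\le T/H\le eTz_0$,
$$\int_{\{s_j>z_0\}}s_jd_j=z_0\int_{\{s_j>z_0\}}d_j+\int_{z_0}^{eTz_0}\Bigl(\int_{\{s_j>z\}}d_j\Bigr)dz\le\frac{\Lambda\Gamma'\bar B}H.\tag{7}$$

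*Step 3: labels.* Draw $u$ uniformly from $[0,1)$. Round $\phi_i(b)$ up to the nearest point $\bar\phi_i(b)$ of $u+\mathbb Z$. Give $b$ the *label* $p(b)$, where $p_i(b)=\lfloor\exp\bar\phi_i(b)\rfloor$. Then
$$\lfloor\lambda s_i(b)\rfloor\le p_i(b)\le e\lambda s_i(b)\,\mathbf 1\{s_i(b)>z_0\}.\tag{8}$$
Charge a pull of arm $j$ at $b$ the amount
$$\chi_j(b)=f_j(b)+\mathbf 1\{p(b-c_j)\ne p(b)\}.$$
Two numbers are rounded differently with probability at most their distance. Hence $\mathbf E_u\chi_j(b)\le d_j(b)$.

*Step 4: walks.* From $B$, make $p_1(B)$ pulls of arm 1, then $p_2(B)$ pulls of arm 2, and so on. Stop immediately after any pull that changes the label of the residual budget. Each pull of arm $j$ is made at some $b$ with $p_j(b)\ge1$. Thus $s_j(b)>0$, and the pull is affordable. Let $Z(B)$ be the total charge. If $Z(B)<1$, the walk is completed and is the required sequence.

Fix a label $p$, an arm $j$ and an integer $0\le k<p_j$. A walk with label $p$ makes its $(k+1)$th pull of arm $j$, if at all, at
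$$b=B-\sum_{i<j}p_ic_i-kc_j,$$
and in that case $p(b)=p$. The map $B\mapsto b$ is a translation. So the charge of this pull, integrated over starting budgets with label $p$, is at most $\int_{\{b:\,p(b)=p\}}\chi_j$. Summing over $k$, $j$ and $p$ gives
$$\int_0^{\bar B}Z\le\sum_j\int_{c_j}^{\bar B}p_j(b)\chi_j(b)\,db.$$
By (7) and (8), the right side has expectation at most $eK\Lambda\Gamma'\lambda\bar B/H$. Fix a value of $u$ for which it is no larger than this, and apply Markov's inequality. ∎

*Proof of Theorem 1.* Put $R=12\sqrt{K^3\Lambda^3T/\delta}$. Apply Lemma 5 with $H=R$, $\lambda=\lambda_R$ and $f_j(b)=L_b(e_j)/R$. By (1), the toll of any sequence is its loss divided by $R$. So (5) holds with $\Gamma=1$, and the conclusion of the lemma implies (4). The exceptional fraction is at most
$$3K\Lambda(1+K\Lambda)\frac{40K\Lambda T}{R^2}\le\frac{132K^3\Lambda^3T}{R^2}\le\delta.$$
Lemma 4 gives the first claim. Integrating this quantile bound over $\delta$ gives the second. ∎

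The exceptional set in Theorem 1 depends on the unknown means. We now find budgets that are good for all instances at once.

**Theorem 6 (Main result 2).** *For every $\delta\in(0,1)$, guarded KUBE satisfies*
$$\sup_\nu\mathrm{Reg}(B,\nu)\le500\bigl(K^2\Lambda^{K+2}\,T^2/\delta\bigr)^{1/3}$$
*outside a set of budgets of fraction at most $\delta$.*

Let $\ell_j(b)=\max_{\mu\in Q}L_b^\mu(e_j)$ be the worst-case loss of one pull. These losses do not telescope, because each pull may be worst for a different $\mu$. The next lemma shows that they nearly do.

**Lemma 7.** *If $mc_j\le b\le\bar B$, then*
$$\sum_{k=0}^{m-1}\ell_j(b-kc_j)\le3\Lambda^K\bigl(T+L^a_b(me_j)\bigr).$$

*Proof of Lemma 7.* For $\mu\in Q$ and a packing $y$ of $b$, both $V_\mu(b)-V_a(b)$ and $(\mu-a)\cdot y$ lie in $[0,T]$. Hence
$$|D_b^\mu(y)-D_b^a(y)|\le T,\qquad|L_b^\mu(y)-L_b^a(y)|\le T.\tag{9}$$
Write $L=L_b^a(me_j)$ and $\ell^k=\ell_j(b-kc_j)$. Ignore the indices with $\ell^k=0$. For each remaining $k$, let $\mu^k$ attain $\ell^k$. Let $v^k$ maximise $\mu^k\cdot y$ among packings of $b$ with $y_j\ge k$. By (1),
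$$\mu^k\cdot y\le\mu^k\cdot v^k-\ell^k\quad\text{for every packing $y$ of $b$ with }y_j\ge k+1.\tag{10}$$
In particular, $v^k_j=k$. Both $\ell^k$ and $D_b^{\mu^k}(v^k)$ are at most $L_b^{\mu^k}(me_j)\le L+T$. Two applications of (9) then give
$$D_b^\mu(v^k)\le L+3T\quad\text{for all }\mu\in Q.\tag{11}$$

Split the non-negative integers into the ranges $\{0\}$ and $[2^h,2^{h+1})$ for $h\ge0$. Put $k$ and $k'$ in the same class if $v_i^k$ and $v_i^{k'}$ lie in the same range for every $i\ne j$. There are at most $\Lambda^{K-1}$ classes.

List one class in order of non-increasing cost $c\cdot v^k$. Suppose that $k$ is in position $r\ge2$. Let $k_1<\dots<k_r$ be the first $r$ indices of the list, rearranged by size. For $1\le q<r$, consider
$$y=v^k+v^{k_{q+1}}-v^{k_q}.$$
For $i\ne j$, the three terms of $y_i$ lie in one range, so $y_i\ge0$. Also, $y_j=k+k_{q+1}-k_q\ge k+1$. Finally, $c\cdot v^k\le c\cdot v^{k_q}$ gives $c\cdot y\le c\cdot v^{k_{q+1}}\le b$.

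Thus (10) applies, and $\ell^k\le\mu^k\cdot(v^{k_q}-v^{k_{q+1}})$. Summing over $q$ and using (11),
$$(r-1)\ell^k\le\mu^k\cdot(v^{k_1}-v^{k_r})\le D_b^{\mu^k}(v^{k_r})\le L+3T.$$
The first member of the list has $\ell^k\le L+T$, and the class has at most $T$ members. Its total is therefore at most $(L+3T)(2+\ln T)\le3\Lambda(T+L)$. Summing over classes proves the lemma. ∎

*Proof of Theorem 6.* Put $R=10(K^2\Lambda^{K+2}T^2/\delta)^{1/3}$. If $R>T$, the bound $24T+1$ suffices, so assume $R\le T$. Apply Lemma 5 to the vector $a$, with
$$H=T,\qquad\lambda=2T\lambda_R/R,\qquad f_j=\ell_j/R.$$
By Lemma 7, we may take $\Gamma=3\Lambda^KT/R$. As $K\Lambda\le\Lambda^KT/R$, the exceptional fraction is at most
$$3K\Lambda\cdot\frac{4\Lambda^KT}R\cdot\frac{80K\Lambda T}{R^2}\le\delta.$$
At any other budget, the lemma and (1) give a single vector $n\ge\lfloor\lambda s^{a,T}(B)\rfloor$ with $L_B^\mu(n)\le R$ for every $\mu\in Q$. By (9),
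$$T+L_B^a(me_i)\le2T+L_B^\mu(me_i)\le\frac{2T}R\bigl(R+L_B^\mu(me_i)\bigr).$$
Hence $\lambda_Rs^{\mu,R}(B)\le\lambda s^{a,T}(B)$. So (4) holds for every $\mu\in Q$, and Lemma 4 applies. ∎

We next show that both theorems are tight, already for two arms of almost equal cost. Adding unaffordable arms extends this to any $K$.

**Theorem 8 (Main result 3).** *There is a universal constant $\kappa>0$ with the following property. Let $T$ be a multiple of $4$, let $\sqrt T\le R\le T/256$, and take $c=(T,T+1)$ and $\bar B=T^2$. There are reward intervals such that:*

*(a) every algorithm has an instance on which its regret is at least $R$ for a fraction at least $\kappa T/R^2$ of budgets;*

*(b) for a fraction at least $\kappa\min\{1,T^2/R^3\}$ of budgets, every algorithm has $\sup_\nu\mathrm{Reg}(B,\nu)\ge R$.*

*Proof of Theorem 8.* Put
$$\gamma=16R/T\le1/16,\qquad\Delta_0=100T\gamma^3\ge100\gamma,\qquad k_0=T/4,\qquad M=k_0\Delta_0.$$
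Let $a_2=M$ and $a_1=M-\Delta_0-\frac12>0$. In the instance $\nu_\Delta$, arm 2 always pays $M$. Arm 1 pays $a_1$ plus a Bernoulli variable with parameter $\frac12+\Delta_0-\Delta$, so its mean is $M-\Delta$.

For an integer $k\in[k_0,2k_0]$, say that $B$ has *type $k$* if $\lfloor B\rfloor=q(T+1)-k$ for an integer $q$ with $k\le q<T$. The types are disjoint, and each has fraction $(T-k)/T^2\ge1/(2T)$. Such a budget affords any $q-1$ pulls and never $q+1$ pulls. It affords $q$ pulls exactly when at least $k$ of them use arm 1. For $\Delta>0$, therefore,
$$V(B)=\max\{(q-1)M,\ qM-k\Delta\}.$$

*Claim.* Suppose that $B$ has type $k$, and that
$$\Delta_0/2\le d\le\Delta_0,\qquad\Delta_0-d\le1/8,\qquad|d-M/k|\le\gamma.$$
Then every algorithm has regret at least $R$ on one of $\nu_{\Delta_+}$ and $\nu_{\Delta_-}$, where $\Delta_\pm=d\pm2\gamma>0$.

To prove this, put $h=k_0\gamma=4R$. We have $k\Delta_+-M\ge h$ and $M-k\Delta_-\ge h$. Let $m=\lceil h/\Delta_+\rceil\le k$.

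- Under $\nu_{\Delta_+}$, a packing with $N_1\ge m$ has deficit at least $h$. Its value is at most $qM-k\Delta_+$ if it has $q$ pulls, and at most $(q-1)M-m\Delta_+$ otherwise.
- Under $\nu_{\Delta_-}$, a packing with $N_1<m$ has at most $q-1$ pulls, so its deficit is at least $h$.

The event $\{N_1\ge m\}$ is determined by the algorithm's randomness and the first $m-1$ rewards of arm 1. Here $m-1\le2h/\Delta_0=1/(200\gamma^2)$. The two Bernoulli parameters lie in $[1/4,3/4]$ and differ by $4\gamma$. Since $\mathrm{KL}(p,p')\le(p-p')^2/(p'(1-p'))$, the total divergence of these rewards is at most $256/600<1/2$. By Pinsker's inequality, the two probabilities of the event differ by at most $1/2$. The two regrets therefore sum to at least $h/2=2R$, proving the claim.

Now observe that $0\le\Delta_0-M/k\le\Delta_0(k-k_0)/k_0$.

For (a), take $d=\Delta_0$. The claim applies, with one fixed pair of instances, to all types with $0\le k-k_0\le k_0\gamma/\Delta_0$. These have total fraction at least $\gamma/(8\Delta_0)=T/(204800R^2)$. One of the two instances has regret at least $R$ on at least half of this set.

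For (b), take $d=M/k$, which depends on the budget. The claim now applies whenever $0\le k-k_0\le k_0\min\{1,1/(8\Delta_0)\}$. These types have total fraction at least $\frac18\min\{1,1/(8\Delta_0)\}$, and $\Delta_0=409600R^3/T^2$. ∎

The construction explains the two rates. The best packing either uses the cheaper arm many times or avoids it, and in the second case every sample of that arm is a loss. A fixed instance makes the two options nearly tie at only a few budgets. An instance chosen after the budget can be tuned to produce the tie.

## 5 Performance Evaluation

Our comparison with KUBE is analytical. First, neither KUBE nor fractional KUBE satisfies a bound like Theorem 1. Take costs $(2,3)$ and deterministic rewards $(4M,7M)$. For fixed $\bar B$ and large $M$, both algorithms pull each arm once and thereafter rank arm 2 first. If $B\ge6$ and $(B-5)\bmod3\in[1,2)$, they never pull arm 1 again. Exchanging one pull of arm 2 for two of arm 1 would gain $M$. Their regret is thus arbitrarily large at about a third of all budgets.

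Conversely, guarded KUBE keeps a logarithmic bound at every budget, as the next result shows on taking $\bar B=B$.

**Proposition 9.** *Suppose that a unique arm $*$ has the largest density $\rho=\mu_*/c_*$, and put $g_j=\rho c_j-\mu_j$. At every budget, guarded KUBE satisfies*
$$\mathrm{Reg}(B,\nu)=O\Bigl(\sum_{j\ne*}\frac\Lambda{g_j}+(\mu_*+1)(K+\Lambda)\Bigr).$$

*Proof of Proposition 9.* Work on $\mathcal E$. Each plan satisfies $U\cdot x\ge U_*\lfloor b/c_*\rfloor\ge(U_*/c_*)\,c\cdot x-U_*$. By (3),
$$\sum_{j\ne*}(g_j-3w_j)x_j\le\mu_*+3.$$
Also, $g_j/2\le g_j-3w_j+3w_j\mathbf 1\{w_j>g_j/6\}$. Weighting the steps by $\eta_t$ and using Lemma 2, we find that at all times
$$g\cdot A\le2(\mu_*+3)\sum_t\eta_t+\sum_{j\ne*}72\Lambda/g_j.$$

We have $c\cdot x_t\ge b_t/2$, since otherwise $2x_t$ would be a better plan. Hence $\sum_t\eta_t\le2\sum_{t,i}\eta_tx_{t,i}c_i/b_t$. Group the terms of this double sum by the arm $i$ and the value of $n_i$. Each group carries at most one unit of credit. A group ending in an accepted pull at step $t$ contributes at most $c_i/b_t=1-b_{t+1}/b_t$. These contributions total at most $1+\ln(B/c_{\min})\le\Lambda$. There are at most $K$ other groups, each contributing at most $1$. So $\sum_t\eta_t\le2(K+\Lambda)$.

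Since $\rho b-\mu_*\le V(b)\le\rho b$, every proposed pull satisfies $L_B(n+e_i)\le g\cdot A+\mu_*\le Y$, for a deterministic $Y$ of the stated order. If the test never fails, then $D_B(N)\le Y$. If it fails, Lemma 3(b) gives $W^\circ<Y$, and Lemma 3(a) gives $D_B(N)\le25Y$. ∎

Finally, the results also matter for rewards in $[0,1]$ when the budget must be spent *exactly*. Linear regret again occurs: with costs $(q,q+1)$ and budget $q(q+1)$, the first pull determines all the others.

For this variant, define packings by $c\cdot y=b$, and measure fractions by counting among the budgets in $[0,\bar B]$ that have a packing. Theorems 1 and 6 then hold unchanged. In their proofs, replace integrals by sums and read "$mc_j\le b$" as "$L_b(me_j)<\infty$". Every pull in a plan, block or walk has finite loss, so it leads to another budget that has a packing. The vector $y$ built in Lemma 7 costs exactly $b$.

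## 6 Conclusions

At most budgets, an agent can compete with the exact knapsack optimum at a price that does not involve the integrality gap. That price is of order $\sqrt T$ for an instance fixed in advance and $T^{2/3}$ for the worst instance, while exceptional budgets force order $T$. The algorithm keeps the two features of KUBE that a fractional analysis cannot exploit: integer planning and sampling in proportion to the plan.

Two limitations remain. Our lower bounds do not match the dependence on $K$, and we do not know whether the factor $\Lambda^{(K+2)/3}$ in Theorem 6 can be made polynomial in $K$ and $\Lambda$. Guarded KUBE also solves two knapsack problems exactly at each step, which takes pseudo-polynomial time $O(KB)$ for integer costs.
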